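# A SHARP LINE SEARCH CONDITION FOR BROYDEN'S METHOD WITH LINEAR SUBPROBLEMS FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Broyden method of Yang and Li solves a mixed linear complementarity problem at each iteration. Its line search, with backtracking factor $\rho$, lets the squared residual grow by a factor $1+\sigma_k$. We ask which summable sequences $\{\sigma_k\}$ allow the subproblem to be replaced by one linear system. Consider strongly monotone maps with locally Lipschitz Jacobians, and affine constraints with linearly independent gradients. We prove that the resulting method converges for all such problems, initial points and initial matrices if and only if $\{\sigma_k\rho^{-\omega k}\}$ is unbounded for every $\omega>0$ with $\sum_{j\ge0}\rho^{\lfloor j\omega\rfloor}<1/\rho$. The convergence is then superlinear. For $\rho=1/2$ and $\sigma_k=\tau^k$, the condition is $\tau\ge1/2$. It remains sufficient for nonlinear constraints if the iterates are bounded and their accumulation points satisfy a nonsingularity and monotonicity condition. It is not sufficient for P-matrix complementarity problems.

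*Key words*: Variational inequality, Broyden's method, Newton-min method, nonmonotone line search, greedy expansion

## 1. Introduction

Given $f:R^n\to R^n$, $g:R^n\to R^m$ and $h:R^n\to R^l$, the variational inequality $\mathrm{VI}(X,f)$ asks for a point $x$ of
$$X=\{x\in R^n: g(x)\le0,\ h(x)=0\}$$
such that $(y-x)^Tf(x)\ge0$ for every $y\in X$. We assume throughout that $\nabla f$, $\nabla^2g_i$ and $\nabla^2h_j$ exist and are locally Lipschitz. The minimum function turns the Karush-Kuhn-Tucker (KKT) system of this problem into a piecewise smooth equation $H(z)=0$.

The simplest Newton-type methods for this equation linearize one active piece and solve one linear system. They converge fast locally, with exact or with secant matrices [12, 18]. Globally, unit steps can cycle [1], even on strictly convex quadratic programs [6], and the direction need not decrease $\|H\|$ at a kink [9].

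Most remedies change the direction or the merit function. Pang [15, 16] computes the direction from a mixed linear complementarity problem, and Dussault, Frappier and Gilbert [9] compute it from a system of linear equations and inequalities. Other methods rely on the Fischer-Burmeister function [7] or on smoothing [14]. The Harker-Pang rule for linear complementarity problems keeps the direction and steps over a kink; see [8]. Gfrerer, Outrata and Valdman [10] use a nonmonotone residual line search for a related Newton method as a heuristic, and ensure global convergence by hybrid methods.

The Broyden method of Yang and Li [19] contains two devices against lack of descent. One is the subproblem of [16], whose solvability for the Broyden matrices is a standing assumption in [19]. The other is a summable *slack* $\sigma_k>0$ added to Griewank's derivative-free line search [11]. The slack is there because the Broyden matrix may be inaccurate, but it also lets the iterates cross kinks. This raises a question: *exactly how much slack makes the complementarity subproblem unnecessary?*

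The answer depends arithmetically on the backtracking factor $\rho$. Put
$$\Phi(\omega)=\sum_{j=0}^\infty\rho^{\lfloor j\omega\rfloor},\qquad\omega>0,$$
and consider the condition
$$\sup_k\ \sigma_k\rho^{-\omega k}=\infty\quad\text{for every }\omega>0\text{ such that }\Phi(\omega)<1/\rho.\tag{S}$$
We keep the update and the line search of [19] and solve only a linear system. For strongly monotone $f$ and affine constraints with linearly independent gradients, (S) is necessary and sufficient for convergence on all problems from all initial data. The convergence is then superlinear, with no assumption on solvability of subproblems or on strict complementarity. For geometric slack $\sigma_k=\sigma_0\tau^k$, $0<\tau<1$, the condition reads as follows.

| $\rho$ | $0.1$ | $1/3$ | $0.4$ | $0.5$ | $0.6$ |
|---|---|---|---|---|---|
| (S) holds iff | $\tau\ge10^{-1/9}$ | $\tau\ge3^{-1/2}$ | $\tau>0.4$ | $\tau\ge0.5$ | $\tau>0.36$ |

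We know of no earlier necessary and sufficient condition of this kind, even for exact Jacobians.

The proof determines how the method can fail. Under monotonicity, a failing sequence has finite length and approaches its limit along the Newton direction. Its step lengths then form a greedy expansion in base $1/\rho$, in the sense of Rényi [17]. The slowest such expansions have exponents of the form $\lfloor k\omega\rfloor$. The extremal role of these Sturmian sequences is known in number theory [3, 5], and we prove the version that we need.

Section 2 states the method. Sections 3 and 4 prove global and superlinear convergence. Section 5 shows that (S) is necessary and that monotonicity cannot be replaced by the regularity condition of [16, 19].

## 2. Preliminaries

For $z=(x,u,v)\in R^{n+m+l}$ let
$$L(z)=f(x)+\nabla g(x)u+\nabla h(x)v,\qquad H(z)=\begin{pmatrix}L(z)\\ \min(u,-g(x))\\ -h(x)\end{pmatrix},\qquad\theta(z)=\tfrac12\|H(z)\|^2.$$
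The zeros of $H$ are the KKT points. Vector norms are Euclidean and vector inequalities are componentwise. Let $G(z)$ be the Jacobian of $L$ with respect to $x$. Put $c(z)=u+g(x)$ and
$$\alpha(z)=\{i:c_i(z)>0\},\quad\beta(z)=\{i:c_i(z)=0\},\quad\mathcal S(z)=\{S:\alpha(z)\subseteq S\subseteq\alpha(z)\cup\beta(z)\}.$$

For $S\subseteq\{1,\dots,m\}$, define $H_S$ by replacing the $i$th minimum in $H$ by $-g_i(x)$ if $i\in S$ and by $u_i$ otherwise. Let $J_S$ be its Jacobian. Then $H(z)\le H_S(z)$, with equality for $S\in\mathcal S(z)$. Also, $\mathcal S(z')\subseteq\mathcal S(z)$ for $z'$ near $z$.

The rows of $H$ containing the minima with $i\in\beta(z)$ will be called the *tied rows*. The map $H$ is locally Lipschitz, and for $p=(y,\mu,\nu)$,
$$H(z+p)=H(z)+H'(z;p)+o(\|p\|).\tag{2.1}$$
In a tied row, $H'(z;p)$ equals $\min(\mu_i,-\nabla g_i(x)^Ty)$. In the other rows it agrees with $J_S(z)p$ for every $S\in\mathcal S(z)$.

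Fix $\rho\in(0,1)$, $\epsilon\in(0,\frac16)$ and positive numbers $\sigma_k$ with $\sigma=\sum_k\sigma_k<\infty$. The line search of [19] accepts a step $\lambda$ if
$$q_k(\lambda):=\frac{H(z^k)^T(H(z^k)-H(z^k+\lambda d^k))+\frac12\sigma_k\|H(z^k)\|^2}{\max\{\|H(z^k)-H(z^k+\lambda d^k)\|^2,\ \min(\|\lambda d^k\|^2,\frac23\|H(z^k)\|^2)\}}\ge\frac12+\epsilon.\tag{2.2}$$

**Algorithm 1.** Take any $z^0$ and any $B_0\in R^{n\times n}$. For $k=0,1,\dots$ do the following.

**Step 1.** Stop if $H(z^k)=0$. Otherwise choose any $S_k\in\mathcal S(z^k)$, and form $V_k$ from $J_{S_k}(z^k)$ by replacing the block $G(z^k)$ by $B_k$. If $V_k$ is nonsingular, find $d^k=(y^k,\mu^k,\nu^k)$ from
$$V_kd^k=-H(z^k).$$
If $V_k$ is singular, let $d^k$ be a unit null vector of $V_k$.

**Step 2.** Let $\lambda_k$ be the largest of $1,\rho,\rho^2,\dots$ satisfying (2.2), and put $z^{k+1}=z^k+\lambda_kd^k$.

**Step 3.** With $s^k=x^{k+1}-x^k$ and $r_k=L(x^{k+1},u^k,v^k)-L(z^k)$, put
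$$B_{k+1}=B_k+\frac{(r_k-B_ks^k)(s^k)^T}{\|s^k\|^2},$$
or $B_{k+1}=B_k$ if $s^k=0$.

Only the computation of the direction differs from [19]. Since $d^k\ne0$ and $q_k(\lambda)\to\infty$ as $\lambda\downarrow0$, the algorithm is always well defined. We count finite termination as superlinear convergence and consider only infinite sequences below.

**Definition 2.1.** A point $z$ is *nonsingular* if $J_S(z)$ is nonsingular for every $S\in\mathcal S(z)$. At such a point write $\alpha=\alpha(z)$ and $\beta=\beta(z)$, and define a matrix $Q(z)$ by
$$Q(z)a=-\nabla g_\beta(x)^Ty,\qquad a\in R^\beta,$$
where $d=(y,\mu,\nu)$ is the vector for which $J_\alpha(z)d$ equals $a$ in the tied rows and zero elsewhere. A nonsingular point is *monotone* if there is a positive diagonal matrix $D$ such that $a^TDQ(z)a\ge0$ for all $a$. This last requirement is void if $\beta$ is empty.

**Lemma 2.1.** *Suppose that the gradients $\nabla g_i(x)$, $i\in\alpha\cup\beta$, and $\nabla h_j(x)$, $1\le j\le l$, are linearly independent. Suppose also that $y^TG(z)y>0$ whenever $y\ne0$, $\nabla g_\alpha(x)^Ty=0$ and $\nabla h(x)^Ty=0$. Then $z$ is monotone.*

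*Proof.* Let $J_\alpha(z)d$ vanish outside the tied rows. Then $\nabla g_\alpha^Ty=0$, $\nabla h^Ty=0$, $\mu_i=0$ for $i\notin\alpha\cup\beta$, and $Gy+\nabla g\,\mu+\nabla h\,\nu=0$. Hence
$$y^TGy=-\mu_\beta^T\nabla g_\beta^Ty.$$
If $J_S(z)d=0$ with $S\in\mathcal S(z)$, the right side vanishes. So $y=0$, and linear independence gives $d=0$. Thus $z$ is nonsingular. In general the right side equals $\mu_\beta^TQ(z)\mu_\beta$, so we may take $D=I$. □

We also record some properties of $\Phi$. It is strictly decreasing, tends to $\infty$ as $\omega\downarrow0$, and tends to $1$ as $\omega\to\infty$. By dominated convergence it is right continuous, and its left limit is
$$\Phi(\omega-)=1+\sum_{j=1}^\infty\rho^{\lceil j\omega\rceil-1}.\tag{2.3}$$

## 3. Global Convergence

Write $\theta_k=\theta(z^k)$, $\Delta_k=\|z^{k+1}-z^k\|$ and $\ell_k=\sum_{j<k}\Delta_j$. Put $E_k=B_k-G(z^k)$ and $\eta_k=\|E_ky^k\|/\|y^k\|$, with $\eta_k=0$ if $y^k=0$. Where $J_S(z)$ is nonsingular, let
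$$d_S(z)=-J_S(z)^{-1}H(z).$$
The first three lemmas are versions of standard estimates [4, 13, 19].

**Lemma 3.1.** *We have $\theta_k\le e^\sigma\theta_0$, the limit $\theta_*=\lim\theta_k$ exists, and $\sum_k\min(\Delta_k^2,\theta_k)<\infty$.*

*Proof.* The numerator of $q_k(\lambda_k)$ equals $(1+\sigma_k)\theta_k-\theta_{k+1}+\frac12\|H(z^k)-H(z^{k+1})\|^2$. Therefore (2.2) gives
$$(1+\sigma_k)\theta_k-\theta_{k+1}\ge\epsilon\min(\Delta_k^2,\theta_k).$$
So $\theta_k/\prod_{j<k}(1+\sigma_j)$ is nonincreasing, which proves the first two assertions. Summation proves the third. □

**Lemma 3.2.** *If $\{z^k\}$ is bounded, there is a constant $C$ such that*
$$\Big(\sum_{j<k}\eta_j^2\Big)^{1/2}\le\|E_0\|_F+C\ell_k\quad\text{for all }k.$$

*Proof.* Since $G$ is Lipschitz on bounded sets, $r_k=G(z^k)s^k+O(\|s^k\|^2)$. Let $P_k$ be the orthogonal projector onto the span of $s^k$. Then $E_{k+1}=E_k(I-P_k)+O(\Delta_k)$, whence
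$$\|E_{k+1}\|_F\le(\|E_k\|_F^2-\eta_k^2)^{1/2}+C\Delta_k.$$
By the triangle inequality in $R^2$, the quantity $(\|E_k\|_F^2+\sum_{j<k}\eta_j^2)^{1/2}$ increases by at most $C\Delta_k$ in iteration $k$. □

**Lemma 3.3.** *Every nonsingular point has a neighborhood $U$ and a constant $M$ such that $z^k\in U$ and $\eta_k\le1/(2M)$ imply*
$$\|d^k-d_{S_k}(z^k)\|\le2M\eta_k\|d_{S_k}(z^k)\|.$$

*Proof.* Choose $U$ and $M$ so that $\|J_S(z)^{-1}\|\le M$ for $z\in U$ and $S\in\mathcal S(z)$. We have $\|(J_{S_k}(z^k)-V_k)d^k\|\le\eta_k\|d^k\|$. This excludes $V_kd^k=0$, so $V_kd^k=-H(z^k)$. It follows that $\|d^k-d_{S_k}(z^k)\|\le M\eta_k\|d^k\|\le\frac12\|d^k\|$. Hence $\|d^k\|\le2\|d_{S_k}(z^k)\|$, and the estimate follows. □

**Assumption A.** The sequence $\{z^k\}$ is bounded and all its accumulation points are monotone.

By Lemma 3.1, boundedness holds if the level set $\{z:\theta(z)\le e^\sigma\theta_0\}$ is bounded.

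**Theorem 3.1.** *Under Assumption A and condition* (S), *$H(z^k)\to0$. In particular, every accumulation point of $\{z^k\}$ is a KKT point.*

The proof needs four more lemmas, none of which uses (S). Monotonicity enters only through the first.

**Lemma 3.4.** *Let $z$ be monotone and let $p$ belong to $\mathcal D(z):=\mathrm{conv}\{d_S(z):S\in\mathcal S(z)\}$.*

(1) *If $\nabla c_i(z)^Tp=0$ for all $i\in\beta(z)$, then $H'(z;p)=-H(z)$.*

(2) *If $H'(z;-p)\ge H(z)$, then $H'(z;-p)=H(z)$.*

*Proof.* Outside the tied rows, all the matrices $J_S(z)$, $S\in\mathcal S(z)$, coincide. In those rows $J_\alpha(z)p=-H(z)$, so both conclusions hold there.

For $p=(y,\mu,\nu)$ define
$$a=u_\beta+\mu_\beta,\qquad b=-g_\beta(x)-\nabla g_\beta(x)^Ty.$$
Let $a^S,b^S$ be the corresponding vectors for $d_S(z)$. The Newton equation gives $a_i^Sb_i^S=0$ for each $i\in\beta$. The vector $J_\alpha(z)(d_S(z)-p)$ equals $a^S-a$ in the tied rows and zero elsewhere, so $b^S-b=Q(z)(a^S-a)$.

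Write $p=\sum_S\pi_Sd_S(z)$ as a convex combination. Then $a=\sum\pi_Sa^S$ and $b=\sum\pi_Sb^S$, and therefore
$$0\le\sum_S\pi_S(a^S-a)^TD(b^S-b)=-a^TDb.\tag{3.1}$$
Since $u_\beta=-g_\beta(x)$, we have $\nabla c_\beta(z)^Tp=a-b$, and in the tied rows
$$H(z)+H'(z;p)=\min(a,b),\qquad H(z)-H'(z;-p)=\max(a,b).$$
In case (1), $a=b$, and (3.1) gives $a=b=0$. In case (2), $a\le0$ and $b\le0$. Then (3.1) forces $a_ib_i=0$ for every $i$, so $\max(a,b)=0$. □

The next proof passes to a limit curve, as in the differential inclusion method of [2]. It controls the Broyden errors by averaging them over arc length.

**Lemma 3.5.** *If Assumption A holds and $\theta_*>0$, then $\sum_k\Delta_k<\infty$.*

*Proof.* Lemma 3.1 gives $\sum\Delta_k^2<\infty$. Suppose that $\ell_k\to\infty$. For each fixed $k_0$, Lemma 3.2 and the Cauchy-Schwarz inequality give
$$\sum_{k_0\le j<k}\eta_j\Delta_j\le(\|E_0\|_F+C\ell_k)\Big(\sum_{j\ge k_0}\Delta_j^2\Big)^{1/2}.$$
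As $k_0$ is arbitrary, $\sum_{j<k}\eta_j\Delta_j=o(\ell_k)$.

Let $Z(t)$, $t\ge0$, be the polygon through the iterates, parametrized by arc length. Put $\eta(t)=\eta_k$ on $[\ell_k,\ell_{k+1})$. Then $\int_0^T\eta=o(T)$, so there are $T_j\to\infty$ with
$$\int_{T_j}^{T_j+1}\eta(t)\,dt\to0.\tag{3.2}$$
By the Arzelà-Ascoli theorem we may assume that $Z(T_j+\cdot)$ converges uniformly on $[0,1]$ to a 1-Lipschitz curve $\zeta$. Since $\Delta_k\to0$, every $\zeta(t)$ is an accumulation point of $\{z^k\}$. Thus $\zeta(t)$ is monotone and $\theta(\zeta(t))=\theta_*$.

Choose $t\in(0,1)$ at which $\zeta$ is differentiable and which is not an isolated zero of any $c_i\circ\zeta$. The second requirement excludes only countably many points. With $z=\zeta(t)$ and $w=\zeta'(t)$, we have
$$\nabla c_i(z)^Tw=0,\qquad i\in\beta(z).\tag{3.3}$$

We claim that $w$ lies in $\mathcal K=\mathrm{conv}\{d_S(z)/\|d_S(z)\|:S\in\mathcal S(z)\}$. This set is well defined because $H(z)\ne0$. Given $\delta>0$, Lemma 3.3 provides $\delta'>0$ such that
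$$\|z^k-z\|\le\delta',\quad\eta_k\le\delta'\quad\Longrightarrow\quad\mathrm{dist}(d^k/\|d^k\|,\mathcal K)\le\delta.$$
Fix $0<s<\min(\delta'/2,1-t)$. By (3.2), the unit vector $Z'$ is within $\delta$ of $\mathcal K$ on $[T_j+t,T_j+t+s]$, except on a set whose measure tends to zero as $j\to\infty$. Integration and the convexity of $\mathcal K$ give
$$\mathrm{dist}\big((\zeta(t+s)-\zeta(t))/s,\ \mathcal K\big)\le\delta.$$
Letting $s\to0$ and then $\delta\to0$ proves the claim.

Hence $w=\gamma p$ with $\gamma>0$ and $p\in\mathcal D(z)$. By (3.3) and Lemma 3.4(1), $H'(z;w)=-\gamma H(z)$. The right derivative of $\theta\circ\zeta$ at $t$ is therefore $-2\gamma\theta_*<0$. But $\theta\circ\zeta$ is constant, a contradiction. □

**Lemma 3.6.** *Let Assumption A hold and $\theta_*>0$. Put $\Lambda_k=\sum_{j\ge k}\lambda_j$. Then $\sigma_k=O(\lambda_k)$, and there is a constant $A<1/\rho$ such that*
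$$\Lambda_k\le A\lambda_k\quad\text{for all large }k.\tag{3.4}$$

Thus $\lambda_k$ is eventually the largest power of $\rho$ not exceeding $\Lambda_k$. This is the greedy property mentioned in Section 1.

*Proof.* By Lemmas 3.5 and 3.2, $z^k$ tends to a monotone point $z^*$ and $\eta_k\to0$. Put $H^*=H(z^*)\ne0$. For large $k$ we have $S_k\in\mathcal S(z^*)$, and Lemma 3.3 gives
$$d^k-d_{S_k}(z^*)\to0.\tag{3.5}$$
In particular, $\|d^k\|$ is bounded above and away from zero. So $\Lambda_k$ is finite and tends to zero. Define
$$p^k=\frac{z^*-z^k}{\Lambda_k}=\frac1{\Lambda_k}\sum_{j\ge k}\lambda_jd^j.$$
By (3.5), $\{p^k\}$ is bounded and its accumulation points lie in $\mathcal D(z^*)$.

We first show that
$$H'(z^*;-p^k)\to H^*,\qquad d^k-p^k\to0.\tag{3.6}$$
From $H\le H_{S_j}$ and (3.5),
$$H(z^{j+1})\le H_{S_j}(z^{j+1})=H(z^j)-\lambda_jH^*+o(\lambda_j).$$
Summing over $j\ge k$ gives
$$\frac{H(z^k)-H^*}{\Lambda_k}\ge H^*+o(1).\tag{3.7}$$
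Take any subsequence on which $p^k\to p$ and $S_k=S$ is constant. By (2.1), the left side of (3.7) tends to $H'(z^*;-p)$. Lemma 3.4(2) shows that this limit equals $H^*$. The left side also equals $(H_S(z^k)-H_S(z^*))/\Lambda_k$, which tends to $-J_S(z^*)p$. Hence $p=d_S(z^*)$. Together with (3.5), this proves (3.6).

Now let $\lambda=t\Lambda_k$ with $0\le t\le1$. By (3.6) and (2.1), uniformly in $t$,
$$z^k+\lambda d^k=z^*-(1-t)\Lambda_kp^k+o(\Lambda_k),$$
$$H(z^k+\lambda d^k)=H^*+(1-t)\Lambda_kH^*+o(\Lambda_k).$$
Consequently,
$$H(z^k)^T\big(H(z^k)-H(z^k+\lambda d^k)\big)=t\Lambda_k\|H^*\|^2+o(\Lambda_k).$$
The left side is Lipschitz in $\lambda\in[0,1]$, uniformly in $k$. So there is $\kappa>0$ such that, for large $k$, it is at least $\frac12\rho\Lambda_k\|H^*\|^2$ on the interval
$$\rho\Lambda_k\le\lambda\le(1+\kappa)\Lambda_k.$$
On this interval the denominator in (2.2) is $O(\Lambda_k^2)$. Every such $\lambda$ therefore satisfies (2.2) when $k$ is large. The interval contains a trial step exceeding $\rho(1+\kappa)\Lambda_k$. This proves (3.4) with $A=1/(\rho(1+\kappa))$.

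Finally, $\lambda_k\to0$, so the trial step $\lambda_k/\rho$ is rejected for large $k$. At this step the first term of the numerator in (2.2) is $O(\lambda_k)$ and the denominator is $O(\lambda_k^2)$. Rejection gives $\sigma_k\theta_k=O(\lambda_k)$, and $\theta_k\to\theta_*>0$. □

**Lemma 3.7.** *Let $\lambda_k=\rho^{i_k}$ with integers $i_k$, and suppose that* (3.4) *holds with $A<1/\rho$. Then $\lambda_k=O(\rho^{\omega k})$ for some $\omega>0$ with $\Phi(\omega)<1/\rho$.*

*Proof.* Necessarily $A>1$. Choose $A'\in(A,1/\rho)$, and let $\omega>0$ be the least number with $\Phi(\omega)\le A'$. It exists by the properties of $\Phi$ in Section 2. Since $\Phi(\omega-)\ge A'$, formula (2.3) gives an integer $j_0$ with
$$1+\sum_{j=1}^{j_0}\rho^{\lceil j\omega\rceil-1}>A.$$
Compare this with (3.4). For each large $k$ there must be $j\in\{1,\dots,j_0\}$ such that $i_{k+j}-i_k\ge\lceil j\omega\rceil$, and hence $\lambda_{k+j}\le\rho^{j\omega}\lambda_k$.

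Iterating, we obtain a sequence of indices, with gaps at most $j_0$, along which $\lambda_k\rho^{-\omega k}$ is nonincreasing. For the indices in between, use $\lambda_{k+j}\le\Lambda_k\le A\lambda_k$. □

*Proof of Theorem 3.1.* If $\theta_*>0$, Lemmas 3.6 and 3.7 give $\sigma_k=O(\rho^{\omega k})$ for some $\omega$ with $\Phi(\omega)<1/\rho$. This contradicts (S). □

## 4. Superlinear Convergence

The local analysis needs neither (S) nor monotonicity. It follows the density argument used for smooth equations in [13].

**Assumption B.** The sequence $\{z^k\}$ converges to a nonsingular KKT point $z^*$.

**Lemma 4.1.** *Under Assumption B there are $\bar\eta>0$ and $C$ such that, for all large $k$ with $\eta_k\le\bar\eta$, we have $\lambda_k=1$, $\|H(z^{k+1})\|\le\frac1{10}\|H(z^k)\|$ and*
$$\|z^k+d^k-z^*\|\le C(\eta_k+\|z^k-z^*\|)\|z^k-z^*\|.\tag{4.1}$$

*Proof.* Every $H_S$ with $S\in\mathcal S(z^*)$ vanishes at $z^*$ and has a nonsingular Jacobian there. Hence there are $C_1,C_2>0$ such that, near $z^*$,
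$$C_1\|z-z^*\|\le\|H(z)\|\le C_2\|z-z^*\|.\tag{4.2}$$
The vector $d_{S_k}(z^k)$ is the Newton step for $H_{S_k}$, so $z^k+d_{S_k}(z^k)-z^*=O(\|z^k-z^*\|^2)$. Lemma 3.3 now gives (4.1).

For small $\bar\eta$ and large $k$, (4.1) and (4.2) imply $\|H(z^k+d^k)\|\le\frac1{10}\|H(z^k)\|$. Then $q_k(1)\ge0.9/1.21>\frac23>\frac12+\epsilon$, so $\lambda_k=1$. □

**Theorem 4.1.** *Under Assumption B, $\lambda_k=1$ for all large $k$, and $z^k\to z^*$ Q-superlinearly.*

*Proof.* By (4.2) and $\theta_{k+1}\le(1+\sigma_k)\theta_k$, we have $\Delta_k^2=O(\theta_k)$. Lemma 3.1 gives $\sum\Delta_k^2<\infty$, whence $\ell_k=o(\sqrt k)$. By Lemma 3.2, only $o(k)$ of the indices $j<k$ have $\eta_j>\bar\eta$. Lemma 4.1 then yields $\|H(z^k)\|\le10^{-k+o(k)}$.

Thus $\{\ell_k\}$ is bounded, and Lemma 3.2 gives $\eta_k\to0$. Both assertions now follow from Lemma 4.1. □

Let $\mathcal M$ be the class of problems in which $f$ is strongly monotone on $R^n$, with locally Lipschitz Jacobian, and the functions $g_i,h_j$ are affine with linearly independent gradients. It includes the nonlinear complementarity problems with such an $f$.

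**Corollary 4.1.** *Let* (S) *hold. For every problem in $\mathcal M$ and all $z^0$ and $B_0$, Algorithm 1 converges Q-superlinearly to the unique KKT point.*

*Proof.* All points are monotone by Lemma 2.1. We check that the level sets of $\theta$ are bounded.

Let $H(z)=(w^1,w^2,w^3)$ range over a bounded set. By linear independence, there is a point $\bar x$ in a bounded set with $g(\bar x)=-w^2$ and $h(\bar x)=-w^3$. The vectors $u-w^2$ and $-g(x)-w^2$ are complementary, and $h(x)=h(\bar x)$. Hence $x-\bar x$ is orthogonal to $\nabla g\,(u-w^2)+\nabla h\,v$, and
$$(x-\bar x)^Tf(x)=(x-\bar x)^T(w^1-\nabla g\,w^2).$$
Strong monotonicity bounds $x$, and linear independence then bounds $(u,v)$.

Theorem 3.1 therefore applies. Strong monotonicity and linear independence allow at most one KKT point, so the bounded sequence $\{z^k\}$ converges to it. Theorem 4.1 gives the rate. □

## 5. Necessity of the Conditions

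**Theorem 5.1.** *Let $\rho\in(0,1)$ and $\epsilon\in(0,\frac16)$, and let $\{\sigma_k\}$ be positive and summable. The following statements are equivalent.*

(1) *Condition* (S) *holds.*

(2) *Algorithm 1 converges Q-superlinearly to the KKT point for every problem in $\mathcal M$ and all $z^0$ and $B_0$.*

(3) *Algorithm 1 with $B_0=I$ converges to the KKT point, from every $z^0$, for every problem in $\mathcal M$ with $n=m=2$, $l=0$ and $\nabla f\equiv I$.*

*Proof.* Corollary 4.1 gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is clear. Suppose that (S) fails. Then $\sigma_k=O(\rho^{\omega k})$ for some $\omega$ with $\delta:=1-\rho\Phi(\omega)>0$. We construct a counterexample to (3) whose step lengths are
$$\lambda_k=\rho^{N+\lfloor k\omega\rfloor}.$$
Since $\lfloor(k+j)\omega\rfloor\ge\lfloor k\omega\rfloor+\lfloor j\omega\rfloor$, the tails $\Lambda_k=\sum_{j\ge k}\lambda_j$ satisfy $\Lambda_k\le\Phi(\omega)\lambda_k$. Choose the integer $N$ so that $\Lambda_0\le\frac12$. Then choose $C$ with $\sigma_k\le C\lambda_k$ for all $k$, and $K>(4+2C)/\delta$.

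Consider the projection of $(-1,K)$ onto a wedge:
$$f(x)=(x_1+1,\ x_2-K),\qquad g_1(x)=-Kx_1,\qquad g_2(x)=Kx_1-x_2.$$
With $B_0=I$ we have $B_k=I$ for all $k$. For $0\le t\le2$ define
$$z(t)=(x_1,x_2,u_1,u_2)=\big(-1+t(1-1/K),\ K,\ -t,\ -t\big).$$
At this point $-g_1=-t+K(t-1)$ and $-g_2=t+K(2-t)>-t$. Therefore
$$H(z(t))=tb-K(1-t)_+e_3,\qquad b=(1-1/K,\ 1,\ -1,\ -1),$$
where $e_3$ is the third unit vector.

If $z^k=z(t)$ with $1<t\le2$, then $S_k=\emptyset$ and $d^k=z(0)-z(t)$. Hence $\|d^k\|\le\|H(z^k)\|$ and $z^k+\lambda d^k=z((1-\lambda)t)$. The numerator of $q_k(\lambda)$ is
$$t^2\|b\|^2\big(\lambda+\tfrac12\sigma_k\big)-tK\big(1-(1-\lambda)t\big)_+.\tag{5.1}$$

Put $t_k=\prod_{j\ge k}(1-\lambda_j)^{-1}$. Then $1/t_k\ge1-\Lambda_k$ and $1<t_k\le2$. Suppose that $z^k=z(t_k)$.

The step $\lambda_k$ leads to $z(t_{k+1})$ with $t_{k+1}>1$. Its numerator is at least $\lambda_k\|H(z^k)\|^2$ and its denominator is $\lambda_k^2\|H(z^k)\|^2$. So it satisfies (2.2).

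Every larger trial step has $\lambda\ge\lambda_k/\rho$, and thus
$$1-(1-\lambda)t_k\ge t_k(\lambda-\Lambda_k)\ge t_k\delta\lambda.$$
Since $\|b\|^2\le4$, the numerator (5.1) is at most $t_k^2\lambda(4+2C-K\delta)<0$. The step is rejected.

By induction, the initial point $z(t_0)$ produces $z^k=z(t_k)\to z(1)$, and $H(z(1))=b\ne0$. □

**Remark 5.1.** For $\sigma_k=\sigma_0\rho^{\omega k}$, condition (S) says exactly that $\Phi(\omega)\ge1/\rho$. The table in Section 1 follows from the identities, valid for positive integers $j$,
$$\Phi(1/j)=\frac j{1-\rho},\qquad\Phi(j)=\frac1{1-\rho^j},\qquad\Phi(j-)=1+\frac{\rho^{j-1}}{1-\rho^j}.$$
The critical exponent $\omega_*(\rho)$ is the unique $\omega$ with $\rho\Phi(\omega)\le1\le\rho\Phi(\omega-)$. For fixed $\omega$, both outer expressions increase continuously from $0$ to $\infty$ with $\rho$, and they differ exactly when $\omega$ is rational. So $\omega_*$ is a devil's staircase: it is continuous and nondecreasing, and takes each positive rational value on an interval of positive length.

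There is also a simple sufficient condition. Since $\Phi(\omega)\ge1/(1-\rho^\omega)$, condition (S) holds whenever $\limsup\sigma_k^{1/k}\ge1-\rho$. This covers $\sigma_k=(k+1)^{-2}$ for every $\rho$.

**Remark 5.2.** All our results also hold for the damped Newton method $B_k=G(z^k)$. Indeed, $\eta_k=0$ in that case, and the examples of this section use exact Jacobians.

We finally show that monotonicity cannot be dropped. A linear complementarity problem with a P-matrix has bounded level sets of $\theta$, and every point is regular in the sense of [16, 19]. The matrix below is a multiple of one of the cyclic matrices used in [1] to make unit steps cycle.

**Theorem 5.2.** *Let $\rho=\frac12$. There are a linear complementarity problem with a $3\times3$ P-matrix, a nonincreasing sequence $\sigma_k=\Theta(k^{-2})$ and an initial point for which Algorithm 1, with $B_0$ equal to the Jacobian, converges to a point that is not a KKT point.*

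*Proof.* Let $P$ be the cyclic shift $(x_1,x_2,x_3)\mapsto(x_3,x_1,x_2)$ and let $e=(1,1,1)$. Take
$$g(x)=-x,\qquad f(x)=Wx+e,\qquad B_0=W=\tfrac13(I+5P).$$
The principal minors of $W$ are $1/3$, $1/9$ and $126/27$, and $B_k=W$ for all $k$.

On the plane $\Pi=\{(x,u):u=f(x),\ e^Tx=-3\}$ we use the affine coordinate
$$w=x-u=(I-W)(x+e),$$
which ranges over $e^\perp$. The point $w=0$ is $z^*=(-e,-e)$, and $H(z^*)=(0,-e)\ne0$. On $\Pi$ we have $L=0$ and
$$e^T\min(u,x)=-3-\psi(w),\qquad\psi(w):=\sum_i\max(w_i,0).\tag{5.2}$$

If $w$ has signs $(+,-,-)$, the unit step leads to $x=(-3,0,0)$, $u=(0,-4,1)$. This point lies in $\Pi$ and has coordinate $a=(-3,4,-1)$. By symmetry, if $w$ has signs $P^k(+,-,-)$, a step of length $\lambda$ leads to $(1-\lambda)w+\lambda P^ka$.

Divide the indices $k\ge0$ into consecutive blocks of lengths $3\lfloor2^{j/2}\rfloor+1$, $j=0,1,\dots$. On block $j$ put
$$\lambda_k=2^{-N-j},\qquad\sigma_k=\tfrac43\lambda_k.$$
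Then $\sigma_k=\Theta(k^{-2})$ for fixed $N$, and $\Lambda:=\sum_k\lambda_k\to0$ as $N\to\infty$. The constants in the estimates below do not depend on $k$ or on the large integer $N$.

The vectors
$$\xi^0=\tfrac17(20,-18,-2),\qquad\xi^1=\tfrac17(10,-9,-1),\qquad\xi^2=\tfrac17(19,-8,-11)$$
satisfy $\xi^i+a=P\xi^{i+1}$, with superscripts modulo 3, and $\xi^1=\frac12\xi^0$. Put $\bar w^k=\lambda_kP^k\xi^i$, where $i$ is the position of $k$ in its block, counted from zero. Each block length is $1$ modulo 3, so $\bar w^{k+1}=\bar w^k+\lambda_kP^ka$ for every $k$. Since $\bar w^k\to0$, it follows that $\bar w^k=-\sum_{j\ge k}\lambda_jP^ja$.

Now set $\Gamma_k=\prod_{j\ge k}(1-\lambda_j)$ and
$$w^k=-\Gamma_k^{-1}\sum_{j\ge k}\lambda_j\Gamma_{j+1}P^ja.$$
Then $w^{k+1}=(1-\lambda_k)w^k+\lambda_kP^ka$. The numbers $\lambda_j(1-\Gamma_{j+1})$ decrease to zero, and $a+Pa+P^2a=0$. Summation by parts gives $\Gamma_kw^k-\bar w^k=O(\Lambda\lambda_k)$, so
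$$w^k=\bar w^k+O(\Lambda\lambda_k).$$
In particular, $w^k$ has signs $P^k(+,-,-)$ for large $N$. Let $z^k\in\Pi$ have coordinate $w^k$. It remains to check that the line search at $z^k$ selects $\lambda_k$.

Write $\bar w^k=\lambda_kP^k\xi$, and consider a trial step $\lambda=t\lambda_k\le1$ with $t\ge1$. The trial point has coordinate $\lambda_kP^k(\xi+ta)+O(\Lambda\lambda)$. Here $\psi(\xi)=\xi_1$ and $\psi(\xi+ta)=\xi_2+4t$. Moreover, $H(z^k)=(0,-e)+O(\Lambda)$, and $H$ changes by $O(\lambda)$ along the step. By (5.2), the numerator of $q_k(\lambda)$ is
$$\lambda_k(\xi_1-\xi_2+2-4t)+O(\Lambda\lambda),\qquad\xi_1-\xi_2\in\{\tfrac{38}7,\tfrac{19}7,\tfrac{27}7\}.$$
For $t\ge2$ this is at most $(-\frac27+O(\Lambda))\lambda$. For $t=1$ it is at least $(\frac57-O(\Lambda))\lambda_k$, while the denominator is $O(\lambda_k^2)$.

For large $N$, therefore, $\lambda_k$ is accepted and all larger trial steps are rejected. Algorithm 1 generates $\{z^k\}$, which converges to $z^*$. □

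The initial points in both counterexamples are specially chosen. The theorems concern guaranteed convergence and make no claim about how often failure occurs.

## References

[1] I. Ben Gharbia and J.Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, *Mathematical Programming* 134 (2012) 349-364.

[2] M. Benaïm, J. Hofbauer and S. Sorin, Stochastic approximations and differential inclusions, *SIAM Journal on Control and Optimization* 44 (2005) 328-348.

[3] P. Boyland, A. de Carvalho and T. Hall, On digit frequencies in β-expansions, *Transactions of the American Mathematical Society* 368 (2016) 8633-8674.

[4] C.G. Broyden, J.E. Dennis and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223-245.

[5] D.P. Chi and D.Y. Kwon, Sturmian words, β-shifts, and transcendence, *Theoretical Computer Science* 321 (2004) 395-404.

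[6] F.E. Curtis, Z. Han and D.P. Robinson, A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization, *Computational Optimization and Applications* 60 (2015) 311-341.

[7] T. De Luca, F. Facchinei and C. Kanzow, A theoretical and numerical comparison of some semismooth algorithms for complementarity problems, *Computational Optimization and Applications* 16 (2000) 173-205.

[8] J.-P. Dussault, M. Frappier and J.Ch. Gilbert, A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem, *EURO Journal on Computational Optimization* 7 (2019) 359-380.

[9] J.-P. Dussault, M. Frappier and J.Ch. Gilbert, Polyhedral Newton-min algorithms for complementarity problems, Optimization Online, 2023.

[10] H. Gfrerer, J.V. Outrata and J. Valdman, On the application of the SCD semismooth* Newton method to variational inequalities of the second kind, arXiv:2112.08080, 2021.

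[11] A. Griewank, The "global" convergence of Broyden-like methods with a suitable line search, *Journal of the Australian Mathematical Society, Series B* 28 (1986) 75-92.

[12] M. Kojima and S. Shindo, Extension of Newton and quasi-Newton methods to systems of PC¹ equations, *Journal of the Operations Research Society of Japan* 29 (1986) 352-375.

[13] D.H. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optimization Methods and Software* 13 (2000) 181-201.

[14] D.H. Li and M. Fukushima, Globally convergent Broyden-like methods for semismooth equations and applications to VIP, NCP and MCP, *Annals of Operations Research* 103 (2001) 71-97.

[15] J.S. Pang, Newton's method for B-differentiable equations, *Mathematics of Operations Research* 15 (1990) 311-341.

[16] J.S. Pang, A B-differentiable equation-based, globally and locally quadratically convergent algorithm for nonlinear programs, complementarity and variational inequality problems, *Mathematical Programming* 51 (1991) 101-131.

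[17] A. Rényi, Representations for real numbers and their ergodic properties, *Acta Mathematica Academiae Scientiarum Hungaricae* 8 (1957) 477-493.

[18] D. Sun and J. Han, Newton and quasi-Newton methods for a class of nonsmooth equations and related problems, *SIAM Journal on Optimization* 7 (1997) 463-480.

[19] Y.F. Yang and D.H. Li, Broyden's method for solving variational inequalities with global and superlinear convergence, *Journal of Computational Mathematics* 18 (2000) 289-304.
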